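# A Computational Phase Transition in Observation Selection for Diffuse Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well one can select, in polynomial time, noisy quadratic observations of a standard Gaussian vector in $\mathbb R^m$ so as to maximize the reduction in mean square error. Hashemi, Ghasemi, Vikalo and Topcu proposed replacing linearization by criteria built on the Van Trees bound, and proved greedy guarantees for those criteria. We determine what can be guaranteed for the error reduction itself when the linear terms are weak and the quadratic terms are diffuse, meaning that their Gram matrix has norm small compared with $1/\log m$.

Let $\lambda$ bound the quadratic part of the Van Trees information matrix. For $\lambda<1$, linearization attains an approximation ratio arbitrarily close to $1-\lambda$. Any constant ratio above $1-\lambda$ is NP-hard under a partition constraint, and also under a cardinality constraint if the Small-Set Expansion Hypothesis holds. For every $\lambda>1$, the ratio $m^{-1+\varepsilon}$ is NP-hard under a cardinality constraint, while linearization attains $\Omega(1/m)$. The main tool is an iterated Van Trees inequality that compares the true and linearized error reductions with no additive error.

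## 1 Introduction

Sensor selection and Bayesian experimental design both seek a small set of observations from which an unknown vector can be estimated accurately. For linear Gaussian models, the mean square error (MSE) of each set has a closed form. The reduction in MSE is weakly submodular, which gives guarantees for greedy selection (Bian et al., 2017; Chamon and Ribeiro, 2017).

Nonlinear models rarely have such a formula, so a surrogate is optimized instead. The usual surrogate comes from linearizing the model. For quadratic models, Hashemi et al. (2019) observed that the Van Trees lower bound on the error is explicit and retains the quadratic terms. They showed that its alphabetical scalarizations are modular, submodular or weakly submodular. They also noted that these criteria remain heuristic as proxies for the MSE. This leaves open whether their criteria, or any other efficient use of the quadratic terms, can improve on linearization with a guarantee for the true error.

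Work elsewhere does not settle this question. Recent certified surrogates for nonlinear design concern the expected information gain (Doumbouya et al., 2026; Maio et al., 2026). Strong hardness results are known for discrete graphical models (Krause and Guestrin, 2009), Kalman filtering (Ye et al., 2018) and, under small-set expansion, sparse least squares (Lin et al., 2026). They do not concern quadratic models of bounded information, where both surrogates are easy to approximate.

We answer the question for diffuse quadratic models with a standard Gaussian prior and weak linear terms. The answer depends on the norm $\lambda$ of the quadratic part of the Van Trees information matrix.

| Regime | Ratio attained by linearization | Ratio that is hard to attain |
|---|---|---|
| $0<\lambda<1$ | $1-\lambda-\varepsilon$ | $1-\lambda+\varepsilon$ (partition constraint: NP-hard; cardinality constraint: under small-set expansion) |
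| $\lambda>1$ | $\Omega(1/m)$ | $m^{-1+\varepsilon}$ (cardinality constraint: NP-hard) |

In this regime, therefore, a rule that ignores the quadratic terms is essentially optimal in the worst case. The transition occurs at the spectral threshold of spiked random matrices (Baik et al., 2005), much as approximate counting becomes hard at a uniqueness threshold (Sly, 2010). All proofs are given in the supplementary material.

## 2 Observation Selection and Its Surrogates

Let $\theta\sim\mathcal N(0,I_m)$ and
$$
y_i=\tfrac12\theta^\top X_i\theta+z_i^\top\theta+\nu_i,\qquad i\in[n], \tag{1}
$$
where the $X_i$ are symmetric and the $\nu_i$ are independent standard Gaussians, independent of $\theta$. Other noise variances are absorbed by scaling. A Gaussian prior with covariance $P$ is covered if the error is measured in the norm defined by $P^{-1}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

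The **true utility** of $S\subseteq[n]$ is the reduction in MSE,
$$
F(S)=m-\mathbb E\big|\theta-\mathbb E[\theta\mid y_S]\big|^2=\mathbb E\big|\mathbb E[\theta\mid y_S]\big|^2 .
$$
Put $K_S=\sum_{i\in S}X_i^2$ and $Z_S=\sum_{i\in S}z_iz_i^\top$. The Van Trees bound of Hashemi et al. (2019) is $B_S=(I+K_S+Z_S)^{-1}$. Their A-optimality criterion and the criterion obtained by linearizing at the prior mean are
$$
f^A(S)=m-\operatorname{Tr}B_S,\qquad L(S)=m-\operatorname{Tr}(I+Z_S)^{-1}.
$$

Let $v$ be the operator norm of the Gram matrix $[\operatorname{Tr}X_iX_j]_{i,j}$, so that $\|\sum_i a_iX_i\|_F^2\le v|a|^2$ for every $a$. This is the square of the intrinsic freeness parameter of Bandeira et al. (2023).

**Definition 1.** The class $\mathcal Q(\lambda,\kappa)$ consists of the models (1) with
$$
K_{[n]}\preceq\lambda I,\qquad Z_{[n]}\preceq\kappa I,\qquad v\log(2m)\le\kappa .
$$

For example, observing $\beta\theta_a\theta_b$ in noise on each edge of a graph of maximum degree $\Delta$ gives $\|K_{[n]}\|=\beta^2\Delta$ and $v=2\beta^2$. For fixed $\lambda$, the last condition then asks only that $\Delta$ be a large multiple of $\log m$.

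**Definition 2.** A *cardinality constraint* requires $|S|\le k$. A *partition constraint* divides the observations into groups and allows at most one from each group. An algorithm has *ratio* $\alpha$ if, on every rational input, it returns a feasible $S$ with $F(S)\ge\alpha F(S')$ for all feasible $S'$. A ratio is *NP-hard* if attaining it in deterministic polynomial time implies $\mathrm P=\mathrm{NP}$.

We use three known results and, for one statement, a standard hypothesis.

**Fact 1** (Label cover; Arora et al., 1998; Raz, 1998). For every $\eta>0$ there is an alphabet $\Sigma$ for which the following problem is NP-hard. The input is a left-regular bipartite graph on $(U_0,V_0)$ with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=uw$ if $\pi_e$ sends the label of $u$ to that of $w$. One must distinguish the case that some labeling satisfies every edge from the case that none satisfies more than an $\eta$ fraction.

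**Fact 2** (Nikiforov, 2002). A graph with $e$ edges and clique number at most $\omega$ has spectral radius at most $\sqrt{2e(1-1/\omega)}$.

**Fact 3** (Bandeira et al., 2024, Theorems 1.1 and 2.7). Let $G$ be a centered symmetric Gaussian $M\times M$ matrix, $M\ge2$, with $\mathbb EG^2=I$. Suppose the covariance matrix of its entries has norm at most $\tau$. Let $H$ be deterministic and symmetric, of rank at most $s\le1/\tau$. Define $\Gamma(t)=2$ for $t\le1$ and $\Gamma(t)=t+1/t$ for $t>1$. Then, for a universal constant $C_0$,
$$
\big|\mathbb E\lambda_{\max}(G+H)-\Gamma(\lambda_{\max}(H))\big|\le C_0\tau^{1/4}(\log M)^{3/4}+2\sqrt{\tau s}.
$$

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer, 2010; Raghavendra et al., 2012). For every $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard. The input is a rational symmetric stochastic matrix $A$ indexed by $V$, with $s=\delta|V|$ an integer. One must distinguish the case that some $s$-element set $\mathcal T$ has $\mathbf 1_{\mathcal T}^\top A\mathbf 1_{\mathcal T}\ge(1-\eta)s$ from the case that every $s$-element set has $\mathbf 1_{\mathcal T}^\top A\mathbf 1_{\mathcal T}\le\eta s$.

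## 3 An Iterated Van Trees Bound for Quadratic Models

The Van Trees inequality rests on one integration by parts. In a quadratic model, the resulting expression is again affine in $\theta$, so the step can be repeated. Repeating it logarithmically many times gives the following bound, in which $\Phi_S(R)=\sum_{i\in S}X_iRX_i$.

**Proposition 1.** *Let $(C,\Lambda)$ be either $(I,Z_S)$ or $\big((I+Z_S)^{-1},\,I-(I+Z_S)^{-1}\big)$. Suppose that*
$$
0\preceq R\preceq rI,\qquad R\succeq I+\Phi_S(CRC).
$$
*If $0<\eta\le1/2$ and $5r^2v\log(96r^2m/\eta^2)\le\eta$, then*
$$
F(S)\le(1+2\eta)^2\operatorname{Tr}(R\Lambda).
$$

Taking $R$ to be a multiple of the identity compares the true utility with the linearized one. No bound on the linear terms is needed here.

**Theorem 1.** *For every model (1) and every $S$,*
$$
\frac{L(S)}{1+v/2}\le F(S)\le24m\,L(S). \tag{2}
$$
*Moreover, for all $0\le\lambda<1$ and $\varepsilon>0$ there is $c>0$ such that $K_S\preceq\lambda I$ and $v\log(2m)\le c$ imply*
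$$
F(S)\le\frac{1+\varepsilon}{1-\lambda}\,L(S). \tag{3}
$$

Below the threshold, diffuse quadratic terms can thus only amplify the utility supplied by the linear terms. The next result shows that the amplification factor $1/(1-\lambda)$ is attained.

**Proposition 2.** *For all $\lambda,\eta\in(0,1)$ there are $h_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $0\le h\le h_0$ and $\beta^2(N-1)\in[\lambda-1/N,\lambda]$. Then the observations*
$$
Y_{ab}=\beta\theta_a\theta_b+\nu_{ab}\quad(a<b\le N),\qquad y_a=\sqrt h\,\theta_a+\nu_a\quad(a\le N) \tag{4}
$$
*have true utility at least $(1-\eta)Nh/(1-\lambda)$.*

The threshold $\lambda=1$ is well known for the spiked Wigner model (Lelarge and Miolane, 2019), where $1/(1-\lambda)$ appears as a limiting overlap variance (El Alaoui et al., 2020). Guionnet et al. (2022) and De and Kunisky (2025) treat inhomogeneous noise. Information percolation gives bounds of a similar geometric form for discrete labels on graphs (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Selection requires a bound that is multiplicative and holds for every subset, and Theorem 1 provides one for arbitrary diffuse quadratic forms.

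The method also has precedents. Higher derivatives appear in the Bayesian Bhattacharyya bounds (Van Trees, 1968). Hermite expansions in the noise are used to bound low-degree estimators by Schramm and Wein (2022) and Sohn and Wein (2025). Our treatment of noncommuting terms follows the idea of intrinsic freeness (Bandeira et al., 2023), and creation operators are applied to matrix concentration by Bandeira et al. (2026). Proposition 2 uses the self-avoiding path estimators of Massoulié (2014) and Hopkins and Steurer (2017).

## 4 Optimal Ratios for Efficient Observation Selection

The *linearized rule* selects a feasible set maximizing $\sum_{i\in S}|z_i|^2$. It is the T-optimal design for the linearized model and requires only sorting.

**Theorem 2.** *Under either constraint, the linearized rule has ratio at least $1/(24(1+\kappa)^2m)$ on $\mathcal Q(\lambda,\kappa)$. If $\lambda<1$ and $\varepsilon>0$, it has ratio at least $1-\lambda-\varepsilon$ whenever $\kappa$ is sufficiently small in terms of $\lambda$ and $\varepsilon$.*

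**Theorem 3.** *Fix $\lambda\in(0,1)$ and $\kappa,\varepsilon>0$. On $\mathcal Q(\lambda,\kappa)$, the ratio $1-\lambda+\varepsilon$ is NP-hard under a partition constraint. If the Small-Set Expansion Hypothesis holds, it is also NP-hard under a cardinality constraint.*

Under these complexity assumptions, the best polynomial-time ratio therefore tends to exactly $1-\lambda$ as $\kappa\to0$. Since the classes increase with $\lambda$, the same assumptions exclude every constant ratio at $\lambda=1$. Beyond that point, the loss is almost the whole dimension.

**Theorem 4.** *Fix $\lambda>1$ and $\kappa,\varepsilon>0$. On $\mathcal Q(\lambda,\kappa)$, the ratio $m^{-1+\varepsilon}$ is NP-hard under a cardinality constraint. This holds even if one observation is linear and all the others have the form $\beta\theta_a\theta_b+\nu_{ab}$ with a common $\beta$.*

## 5 Consequences for the Van Trees Criteria

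### 5.1 The value of the bound

In model (4), take $N$ large and $h$ small. Theorem 1 and Proposition 2 give
$$
F=(1+o(1))\frac{Nh}{1-\lambda},\qquad\text{whereas}\qquad f^A=(1+o(1))\frac{N\lambda}{1+\lambda}.
$$
The Van Trees criterion overstates the utility by a factor of order $1/h$, although the linear observations break the sign symmetry. The linearized criterion is off only by the factor $1-\lambda$.

### 5.2 The selected set

Let $m=k=1$, $y_1=a\theta^2+\nu_1$ and $y_2=a\theta+\nu_2$. For any $\lambda,\kappa>0$, this model lies in $\mathcal Q(\lambda,\kappa)$ once $a>0$ is small. The A-, D-, E- and T-criteria of $B_S$ all strictly prefer $y_1$, but $F(\{1\})=0<F(\{2\})$. Their worst-case ratio is therefore zero.

Theorems 3 and 4 limit every efficient repair of these criteria. The obstacle is not the optimization of the surrogate. On $\mathcal Q(\lambda,\kappa)$,
$$
\frac{\operatorname{Tr}(K_S+Z_S)}{1+\lambda+\kappa}\le f^A(S)\le\operatorname{Tr}(K_S+Z_S),
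$$
so sorting approximates $f^A$ within a constant factor on both sides of $\lambda=1$.

## 6 Conclusion

For diffuse quadratic models with a standard Gaussian prior and weak linear terms, the approximability of the true error reduction changes at $\lambda=1$. Under the stated complexity assumptions, linearization attains the optimal constant below this point and the optimal exponent of $m$ above it.

These results concern the reduction in the error of $\theta$ itself. They do not address the ratio of residual errors or estimation up to sign. It remains open whether a dimension-free version of (3) holds for small $\lambda$ with no condition on $v$.

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
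- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
- Bandeira, A., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
- Bandeira, A., Kunisky, D., Nizić-Nikolac, P., Pesenti, L. and Wang, R. (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.
- Bian, A., Buhmann, J., Krause, A. and Tschiatschek, S. (2017). Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.
- Chamon, L. and Ribeiro, A. (2017). Approximate supermodularity bounds for experimental design. *NeurIPS*.
- De, D. and Kunisky, D. (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
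- Doumbouya, M., Vidard, A. and Zahm, O. (2026). Certified Bayesian optimal experimental design. arXiv:2609.32282.
- El Alaoui, A., Krzakala, F. and Jordan, M. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*
- Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.
- Hashemi, A., Ghasemi, M., Vikalo, H. and Topcu, U. (2019). Submodular observation selection and information gathering for quadratic models. *ICML*.
- Hopkins, S. and Steurer, D. (2017). Bayesian estimation from few samples. arXiv:1710.00264.
- Krause, A. and Guestrin, C. (2009). Optimal value of information in graphical models. *JAIR*.
- Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*.
- Lin, H., Mirrokni, V. and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
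- Maio, S., Alexanderian, A., Koval, K. and Nicholson, R. (2026). Multi-type sensor placement for PDE-based Bayesian inverse problems. arXiv:2607.08074.
- Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.
- Nikiforov, V. (2002). Some inequalities for the largest eigenvalue of a graph. *Combin. Probab. Comput.*
- Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. *STOC*.
- Raghavendra, P., Steurer, D. and Tulsiani, M. (2012). Reductions between expansion problems. *CCC*.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.*
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.
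- Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
- Van Trees, H. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.
- Ye, L., Roy, S. and Sundaram, S. (2018). On the complexity and approximability of optimal sensor selection for Kalman filtering. *ACC*.

# Supplementary Material

## Proof of Proposition 1

Fix $S$ and omit it from the notation. For a polynomial map $\psi(\theta,\nu)\in\mathbb R^m$ and a matrix $Q\succeq0$, write $\|\psi\|_Q^2=\mathbb E\,\psi^\top Q\psi$. Let $\partial_i=\partial/\partial\nu_i$, and let $\partial_i^*=\nu_i-\partial_i$ be its Gaussian adjoint.

We use three standard properties of Hermite polynomials:

- $\partial_i\partial_j^*=\partial_j^*\partial_i+\mathbf 1_{i=j}$.
- $\partial_i^*$ maps each Wiener chaos of $(\theta,\nu)$ into the next one.
- $\sum_i\|\partial_i\psi\|_I^2\le D\|\psi\|_I^2$ if $\psi$ has degree at most $D$ in $\nu$.

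Define
$$
T\psi=\sum_iX_i\partial_i^*\psi,\qquad \zeta=\sum_i\nu_iz_i,\qquad \psi_0=(I-C)\theta+C\zeta .
$$

**Lemma 1.** *For every $D\ge1$,*
$$
\mathbb E[\theta\mid y]=\mathbb E\Big[\sum_{\ell<D}(CT)^\ell\psi_0+(CT)^D\theta\ \Big|\ y\Big].
$$

*Proof.* Call $\psi$ *null* if $\mathbb E[\psi\mid y]=0$, or equivalently if $\mathbb E[f(y)\psi]=0$ for every smooth compactly supported $f$. Write $f_i$ for the partial derivatives of $f$. Since $\mathbb E[f(y)\partial_i^*\psi]=\mathbb E[f_i(y)\psi]$, the operator $CT$ preserves null maps.

Integrating by parts first in $\theta$ and then in $\nu$ gives
$$
\mathbb E[f(y)\theta]=\sum_i\mathbb E[f_i(y)(X_i\theta+z_i)]=\mathbb E[f(y)(T\theta+\zeta)].
$$
Hence $\theta-CT\theta-\psi_0=C(\theta-T\theta-\zeta)$ is null. Apply $\sum_{\ell<D}(CT)^\ell$ and telescope. ∎

**Lemma 2.** *If $\psi$ has degree at most $D$ in $\nu$ and $Q\succeq0$, then*
$$
\|T\psi\|_Q^2\le\|\psi\|_{\Phi(Q)}^2+Dv\|Q\|\,\|\psi\|_I^2 .
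$$

*Proof.* Put $p_i=\partial_i\psi$. The commutation relation gives
$$
\|T\psi\|_Q^2=\|\psi\|_{\Phi(Q)}^2+\mathbb E\sum_{i,j}\langle X_ip_j,QX_jp_i\rangle .
$$
For $a\in[m]$, let $M_a=\sum_i(p_i)_aX_i$. Expanding in the standard basis and applying Cauchy–Schwarz,
$$
\sum_{i,j}\langle X_ip_j,QX_jp_i\rangle=\sum_{a,b}\langle M_be_a,QM_ae_b\rangle
\le\|Q\|\sum_a\|M_a\|_F^2\le v\|Q\|\sum_i|p_i|^2 .
$$
Take expectations and use the degree bound. ∎

The next lemma makes the remainder in Lemma 1 proportional to $L$.

**Lemma 3.** *If $W(\nu)$ is an $m\times m$ matrix polynomial of degree at most $D$, then*
$$
\mathbb E\big|\mathbb E[W(\nu)\theta\mid y]\big|^2\le24(D+1)\,L\;\mathbb E\|W\|_F^2 .
$$

*Proof.* Write $\theta=\varsigma x$, with $x$ standard Gaussian and $\varsigma$ an independent uniform sign. Conditioning also on $x$ can only increase the left side.

Fix $x$, and put $b=(z_i^\top x)_i$ and $w(\nu)=W(\nu)x$. The quadratic part of $y$ is now known, and subtracting it leaves $t=\varsigma b+\nu$. If $\varphi$ is the standard Gaussian density, the second moment of $\mathbb E[\varsigma w(\nu)\mid t]$ is
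$$
\mathcal J(x)=\frac12\int\frac{|(\varphi w)(t-b)-(\varphi w)(t+b)|^2}{\varphi(t-b)+\varphi(t+b)}\,dt .
$$
Jensen's inequality gives $\mathcal J(x)\le\mathbb E_\nu|w|^2$.

Suppose $|b|\le1$. For $|u|\le1$, the denominator satisfies
$$
2\varphi(t)e^{-|b|^2/2}\cosh(t^\top b)\ge e^{-1/2}\varphi(t+ub).
$$
With $\partial_b^*=\sum_ib_i\partial_i^*$, the numerator satisfies
$$
\Big|\int_{-1}^1(\varphi\,\partial_b^*w)(t+ub)\,du\Big|^2\le2\int_{-1}^1|(\varphi\,\partial_b^*w)(t+ub)|^2du .
$$
Together with the commutation relation and the degree bound, these give
$$
\mathcal J(x)\le2\sqrt e\;\mathbb E_\nu|\partial_b^*w|^2\le4(D+1)|b|^2\,\mathbb E_\nu|w|^2 .
$$
The final bound also holds for $|b|>1$, by the Jensen estimate.

Put $M=\mathbb EW^\top W$. Then
$$
\mathbb E_x\big[|b|^2\,\mathbb E_\nu|w|^2\big]=\operatorname{Tr}Z\operatorname{Tr}M+2\operatorname{Tr}(ZM)\le3\operatorname{Tr}Z\operatorname{Tr}M .
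$$
Combining this with the Jensen estimate gives $\mathbb E\mathcal J\le12(D+1)\min(1,\operatorname{Tr}Z)\operatorname{Tr}M$. Finally,
$$
L\ge\frac{\operatorname{Tr}Z}{1+\operatorname{Tr}Z}\ge\tfrac12\min(1,\operatorname{Tr}Z),
$$
which proves the lemma. ∎

We now prove the proposition. Its hypotheses give $R\succeq I$ and $r\ge1$. Let $D=\lceil4r\log(96r^2m/\eta^2)\rceil$, so that $Dvr\le\eta$. For $\psi$ of degree at most $D$ in $\nu$, Lemma 2 with $Q=CRC$ gives
$$
\|CT\psi\|_R^2\le\|\psi\|_R^2-(1-\eta)\|\psi\|_I^2\le\Big(1-\frac1{2r}\Big)\|\psi\|_R^2 . \tag{5}
$$

The maps $(CT)^\ell\psi_0$ lie in different chaoses and are therefore orthogonal. For both choices of $C$, we have $\mathbb E\psi_0\psi_0^\top=(I-C)^2+CZC=\Lambda$. Summing the first inequality of (5) over these maps yields
$$
\Big\|\sum_{\ell<D}(CT)^\ell\psi_0\Big\|_I^2\le\frac{\operatorname{Tr}(R\Lambda)}{1-\eta}\le(1+\eta)^2\operatorname{Tr}(R\Lambda).
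$$

The remainder $(CT)^D\theta$ has the form $W(\nu)\theta$ with $\deg W\le D$. By (5), $\mathbb E\|W\|_F^2\le rm\,e^{-D/(2r)}$. Since $D+1\le4re^{D/(4r)}$ and $L\le\operatorname{Tr}(R\Lambda)$, Lemma 3 gives
$$
\mathbb E\big|\mathbb E[(CT)^D\theta\mid y]\big|^2\le96r^2m\,e^{-D/(4r)}L\le\eta^2\operatorname{Tr}(R\Lambda).
$$
Lemma 1, Jensen's inequality and the triangle inequality in $L^2$ complete the proof. ∎

## Proof of Theorem 1

The vector $(\tfrac12\theta^\top X_i\theta+\nu_i)_{i\in S}$ is uncorrelated with $\theta$. Its covariance is $I+\frac12[\operatorname{Tr}X_iX_j]\preceq(1+v/2)I$. The best affine estimator therefore has error covariance at most $(I+Z_S/(1+v/2))^{-1}$. If $t_1,\dots,t_m$ are the eigenvalues of $Z_S$, then
$$
F(S)\ge\sum_j\frac{t_j}{1+v/2+t_j}\ge\frac{L(S)}{1+v/2}.
$$
The upper bound in (2) is Lemma 3 with $W=I$ and $D=0$.

For (3), take $C=(I+Z_S)^{-1}$, $r=1/(1-\lambda)$ and $R=rI$. Then $\Phi_S(CRC)\preceq rK_S\preceq R-I$ and $\operatorname{Tr}(R\Lambda)=rL(S)$. Choose $\eta\in(0,1/2]$ with $(1+2\eta)^2\le1+\varepsilon$. Proposition 1 applies once $c$ is small enough in terms of $r$ and $\eta$. ∎

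## Proof of Proposition 2

Fix $D$ with $\lambda^{D+1}\le\eta/2$, fix a coordinate $a$, and assume $h\le1$. Let $\pi$ range over the self-avoiding paths from $a$ of length $0\le|\pi|\le D$. Define
$$
g=\sum_\pi\beta^{|\pi|}\,y_{\mathrm{end}(\pi)}\prod_{e\in\pi}Y_e,\qquad
w=\sum_\pi\beta^{2|\pi|}=\sum_{\ell=0}^D\lambda^\ell+O_D(1/N).
$$
After averaging over the noise, every vertex of $\pi$ appears squared in the corresponding term of $g\theta_a$. Hence $\mathbb E[g\theta_a]=\sqrt h\,w$.

Expand $\mathbb Eg^2$ over pairs of paths, again averaging over the noise first. The factors are as follows.

- An edge $bc$ in exactly one path contributes $\beta^2\theta_b\theta_c$.
- An edge $bc$ in both paths contributes $\beta^2(1+\beta^2\theta_b^2\theta_c^2)$.
- The endpoints $b,b'$ contribute $1+h\theta_b^2$ if they coincide, and $h\theta_b\theta_{b'}$ otherwise.

A pair whose union has $e$ edges and $t$ vertices thus contributes $O_D(N^{-e})$, with an extra factor $h$ if the endpoints differ. There are $O_D(N^{t-1})$ such pairs, and $e\ge t-1$ because the union is connected.

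Pairs with different endpoints contribute $O_D(h)$ in total. Distinct paths with the same endpoint contain a cycle in their union, so $e\ge t$, and these pairs contribute $O_D(1/N)$. Equal paths contribute $w+O_D(h+1/N)$. By Cauchy–Schwarz,
$$
\mathbb E\big(\mathbb E[\theta_a\mid Y,y]\big)^2\ge\frac{(\mathbb E[g\theta_a])^2}{\mathbb Eg^2}
=\frac{hw^2}{w+O_D(h+1/N)} .
$$
For small $h_0$ and large $N_0$, this is at least $(1-\eta)h/(1-\lambda)$. Sum over $a$. ∎

## Proof of Theorem 2

On $\mathcal Q(\lambda,\kappa)$ we have $\operatorname{Tr}Z_S/(1+\kappa)\le L(S)\le\operatorname{Tr}Z_S$ and $v/2\le\kappa$. Let $S_0$ be the output of the rule and $S^\star$ an optimal set. By (2),
$$
F(S_0)\ge\frac{\operatorname{Tr}Z_{S_0}}{(1+\kappa)^2}\ge\frac{L(S^\star)}{(1+\kappa)^2}.
$$
Now apply the upper bounds (2) and (3) to $S^\star$. ∎

## Proof of Theorem 3

Choose a rational $\eta>0$ so small that
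$$
(1-\eta)^3(1+\varepsilon)>(1+\eta)\Big(1+\frac{6\eta}{1-\lambda}\Big). \tag{6}
$$
Let $h_0,N_0$ be given by Proposition 2. Both reductions use the following construction.

**Construction.** Let $A=(A_{uw})_{u\in U,w\in V}$ be a nonnegative rational matrix with row sums one. Choose a rational $h>0$ with $h\max_w\sum_uA_{uw}\le\min(\kappa,h_0)$. Let $N$ be the larger of $|V|$ and a sufficiently large constant depending on $\lambda,\kappa,\eta$. The coordinates of $\theta$ are indexed by $V\times[N]$, so $m\le N^2$. We call $\{w\}\times[N]$ block $w$.

Choose nonnegative rationals $\beta$ and $c_{uw}$, of polynomial bit length, with
$$
\beta^2(N-1)\in[\lambda-1/N,\lambda],\qquad(1-\eta)hA_{uw}\le|J|c_{uw}^2\le hA_{uw}.
$$
Here $J=\binom{[N]}2\times\Xi$, and $\Xi$ is a list of at most $4m$ vectors in $\{\pm1\}^m$ over which $\xi$ averages to $0$ and $\xi\xi^\top$ averages to $I$. To obtain $\Xi$, keep $m$ columns of a Sylvester–Hadamard matrix and list the rows and their negatives.

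For $j=(\{a,b\},\xi)\in J$, define the forms
$$
q_{wj}(\theta)=\frac{\beta}{\sqrt{|\Xi|}}\,\theta_{wa}\theta_{wb},\qquad
l_{uj}(\theta)=\sum_{w\in V}\sum_{p\in[N]}c_{uw}\,\xi_{wp}\,\theta_{wp}.
$$
The size of $\Xi$ is a power of two. By listing $\Xi$ twice at the outset if necessary, we may take $\sqrt{|\Xi|}$ to be an integer, with $|\Xi|\le 8m$.

In the *separate model*, each form is the mean of its own observation. In the *joint model*, $U=V$ and the means are $q_{wj}+l_{wj}$.

In both models, $K_{[n]}=\beta^2(N-1)I$, and $Z_{[n]}$ is diagonal with entries at most $\kappa$. The nonzero $X_i$ fall into mutually orthogonal classes of $|\Xi|$ equal matrices, which gives $v=2\beta^2\le2/(N-1)$. Both models therefore lie in $\mathcal Q(\lambda,\kappa)$ and have polynomial size.

**Utility of a selection.** Given $S$, let $x_w$ and $t_u$ be the fractions of $j\in J$ for which $q_{wj}$ and $l_{uj}$, respectively, occur in $S$. Every diagonal entry of $Z_S$ in block $w$ equals
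$$
h_w=|J|\sum_ut_uc_{uw}^2,\qquad\text{where}\quad(1-\eta)h(A^\top t)_w\le h_w\le h(A^\top t)_w .
$$
The matrix $K_S$ is diagonal, and its trace on block $w$ is $\beta^2N(N-1)x_w\le Nx_w$.

Take $C=I$, $r=1/(1-\lambda)$ and $R=I+rK_S$. Then $R\preceq rI$ and $\Phi_S(R)\preceq rK_S=R-I$. For large $N$, Proposition 1 with accuracy parameter $\eta/8$ gives
$$
F(S)\le(1+\eta)Nh\Big(\sum_ut_u+\frac{t^\top Ax}{1-\lambda}\Big). \tag{7}
$$

Now suppose that $t$ and $x$ have entries in $\{0,1\}$. Write the mean of $y_S$ as a combination of the monomials $\theta_{wa}\theta_{wb}$ and $\theta_{wp}$, with coefficient vectors in $\mathbb R^S$. These vectors are mutually orthogonal:

- Two quadratic coefficient vectors have disjoint supports.
- Two linear coefficient vectors are orthogonal because $\xi\xi^\top$ averages to $I$.
- A quadratic and a linear coefficient vector have disjoint supports in the separate model. In the joint model they are orthogonal because $\xi$ averages to $0$.

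For a block with $x_w=1$, the quadratic and linear vectors have lengths $\beta$ and $\sqrt{h_w}$. If $h_w>0$, projecting $y_S$ onto them gives model (4) on that block, with $h_w\le h_0$. Proposition 2 then yields
$$
F(S)\ge(1-\eta)^2Nh\,\frac{t^\top Ax}{1-\lambda}. \tag{8}
$$

**The gap.** In each reduction we will have an integer $s$ with three properties:

1. Every feasible set has $\sum_ut_u\le s$.
2. In the yes case, some feasible set has $0/1$ vectors $t,x$ with $t^\top Ax\ge(1-\eta)s$.
3. In the no case, every feasible set has $t^\top Ax\le6\eta s$.

These properties suffice. In the yes case, (8) shows that an algorithm with ratio $1-\lambda+\varepsilon$ returns a set with $F(S)\ge(1-\eta)^3(1+\varepsilon)Nhs$. By (6) and (7), this set has $t^\top Ax>6\eta s$. Computing $t^\top Ax$ for the output therefore distinguishes the two cases, without evaluating $F$.

**Partition constraint.** Given an instance from Fact 1, put $U=U_0\times\Sigma$, $V=V_0\times\Sigma$ and $s=|U_0|$. Let $A_{(u,a),(w,b)}$ be the fraction of edges $e$ at $u$ that end at $w$ and have $\pi_e(a)=b$. Use the separate model, with groups
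$$
\{l_{(u,a),j}:a\in\Sigma\}\quad(u\in U_0,\ j\in J),\qquad\{q_{(w,b),j}:b\in\Sigma\}\quad(w\in V_0,\ j\in J).
$$
Feasibility gives $\sum_at_{(u,a)}\le1$ and $\sum_bx_{(w,b)}\le1$, which proves property 1. A satisfying labeling gives property 2.

For property 3, label the vertices independently with probabilities $t$ and $x$, assigning any leftover probability arbitrarily. The expected fraction of satisfied edges is at least $t^\top Ax/s$, so this quantity is at most $\eta$ in the no case.

**Cardinality constraint.** Let $A$ and $s$ be an instance of small-set expansion, where we may assume $s\ge2$. Use the joint model with $k=s|J|$. Then $t=x$, and properties 1 and 2 are immediate.

For property 3, the vector $x$ lies in the polytope $\{x\in[0,1]^V:\sum_w x_w\le s\}$, whose vertices are integral. By bilinearity and nonnegativity, there are $s$-element sets $\mathcal T,\mathcal T'$ such that
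$$
x^\top Ax\le\mathbf 1_{\mathcal T}^\top A\mathbf 1_{\mathcal T'}\le\mathbf 1_{\mathcal U}^\top A\mathbf 1_{\mathcal U},\qquad\mathcal U=\mathcal T\cup\mathcal T'.
$$
We finish with a standard sampling argument, also used by Lin et al. (2026). A uniformly random $s$-element subset of $\mathcal U$ contains any given one or two elements with probability at least $\frac{s(s-1)}{2s(2s-1)}\ge\frac16$. In the no case, it follows that $\mathbf 1_{\mathcal U}^\top A\mathbf 1_{\mathcal U}\le6\eta s$. ∎

## Proof of Theorem 4

We may assume $\lambda\le2$ and $\kappa\le1$. We reduce from deciding whether a graph on $g$ vertices has a clique of size $s\le g$. Adding a universal vertex increases both $g$ and $s$ by one and preserves the answer. After $O_\lambda(g)$ such additions, we have
$$
s\ge3,\qquad(1+1/s)\,\frac{g}{s-1}\le\lambda .
$$

**Construction.** Put $\gamma=1/(8s^2)$ and $N=s^d$, where $d$ is a sufficiently large integer depending only on $\kappa$ and $\varepsilon$. Replace each vertex by an independent set of size $N$ and each edge by a complete bipartite graph. The new graph has $m=gN$ vertices and the same clique number. Choose a rational $\beta$ with
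$$
\mu:=\beta^2(s-1)N\in[1+\gamma,1+2\gamma].
$$

The observations are $Y_{ab}=\beta\theta_a\theta_b+\nu_{ab}$ for each edge of the new graph, together with $y_0=z^\top\theta+\nu_0$. Here $z$ is a rational multiple of $\mathbf 1$ with $\kappa/2\le|z|^2\le\kappa$. The budget is $k=\binom s2N^2+1$.

We have $\|K_{[n]}\|\le\beta^2m\le\lambda\le2$ and $v\le2\beta^2\le4/m$. The model thus lies in $\mathcal Q(\lambda,\kappa)$.

**Sets with small utility.** If $S$ omits $y_0$, then $F(S)=0$ by (2). Otherwise, let $A_S$ be the adjacency matrix of the selected edges, and suppose that
$$
\beta^2\|A_S\|\le1-\gamma. \tag{9}
$$
Put $\rho=\sum_{\ell\ge0}(\beta^2A_S)^\ell\mathbf 1$ and $R=\operatorname{diag}(\rho)$. Then
$$
\Phi_S(R)=\operatorname{diag}(\beta^2A_S\rho)=R-I .
$$
Since $|\rho|\le\sqrt m/\gamma$, each entry satisfies
$$
1\le\rho_a\le1+\beta^2\sqrt m\,|\rho|\le1+2/\gamma\le17s^2 .
$$
For large $d$, Proposition 1 applies with $C=I$, $r=17s^2$ and $\eta=1/2$. It gives
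$$
F(S)\le68s^2. \tag{10}
$$

**No case.** A feasible set containing $y_0$ has at most $\binom s2N^2$ edges, and these form a graph of clique number at most $s-1$. Fact 2 gives $\|A_S\|^2\le s(s-2)N^2$. Hence
$$
\beta^2\|A_S\|\le\mu\sqrt{1-(s-1)^{-2}}\le(1+2\gamma)(1-4\gamma)\le1-\gamma .
$$
Thus every feasible set containing $y_0$ satisfies (9).

**Yes case.** Select $y_0$ and all edges of the complete $s$-partite graph arising from an $s$-clique. Write $Y$ for the selected edge observations. Let $\vartheta\in\mathbb R^M$, with $M=sN$, be the restriction of $\theta$ to this graph. Let $\vartheta^{(w)}$ agree with $\vartheta$ on part $w$ and vanish elsewhere.

The symmetric matrix with entries $\beta Y_{ab}$ on the selected edges and zeros elsewhere equals $G+H$. Here $G$ is the noise part, $\mathbb EG^2=\mu I$, and
$$
H=\beta^2\Big(\vartheta\vartheta^\top-\sum_w\vartheta^{(w)}\vartheta^{(w)\top}\Big)\preceq\beta^2\vartheta\vartheta^\top
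$$
has rank at most $s$. For $a\ne b$ we have $\mathbb E[\vartheta_a^2\vartheta_b^2/|\vartheta|^2]=1/(M+2)$. Testing $H$ on $\vartheta/|\vartheta|$ gives, for large $d$,
$$
\mathbb E\lambda_{\max}(H/\sqrt\mu)\ge\sqrt\mu\,\frac M{M+2}\ge1+\frac\gamma3 .
$$

Apply Fact 3 to $G/\sqrt\mu$, once with perturbation $H/\sqrt\mu$ conditionally on $\vartheta$, and once with perturbation $0$. We may take $\tau=4/m$, so for large $d$ the two errors sum to at most $\gamma^2/20$. The function $\Gamma$ is convex and nondecreasing, and $\Gamma(1+\gamma/3)\ge2+\gamma^2/10$. Jensen's inequality and $\mu\ge1$ now give
$$
\mathbb E\lambda_{\max}(G+H)-\mathbb E\lambda_{\max}(G)\ge\gamma^2/20 .
$$

Let $u=u(Y)$ be a top unit eigenvector of $G+H$. Since
$$
\lambda_{\max}(G+H)\le\lambda_{\max}(G)+\beta^2(u^\top\vartheta)^2,
$$
we obtain $\mathbb E(u^\top\vartheta)^2\ge\gamma^2m/40$. Put $\Omega=\mathbb E[\theta\theta^\top\mid Y]$ and extend $u$ by zeros to $\mathbb R^m$. Then
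$$
\mathbb E\|\Omega\|_F^2\ge(\mathbb E\,u^\top\Omega u)^2\ge\gamma^4m^2/1600 .
$$

Changing the sign of one coordinate of $\theta$, and of the noise on the edges incident to it, preserves the joint law. This conjugates $\Omega$ by the corresponding diagonal sign matrix, so $\mathbb E\Omega^2$ is diagonal. All entries of $z$ are equal, and therefore
$$
\mathbb E|\Omega z|^2=\frac{|z|^2}m\,\mathbb E\|\Omega\|_F^2\ge\frac{\kappa\gamma^4m}{3200}.
$$

Consider the statistic $f=y_0\,\Omega z$. It satisfies
$$
\mathbb E[f^\top\theta]=\mathbb E[z^\top\Omega\,\theta\theta^\top z]=\mathbb E|\Omega z|^2 .
$$
Also, $|\Omega z|\le\mathbb E\big[\,|\theta|\,|z^\top\theta|\ \big|\ Y\big]$. The inequalities of Jensen and Hölder give
$$
\mathbb E|f|^2\le(\mathbb Ey_0^4)^{1/2}(\mathbb E|\theta|^8)^{1/4}(\mathbb E|z^\top\theta|^8)^{1/4}=O(m).
$$
Consequently, for a universal constant $c_1>0$,
$$
F(S)\ge\frac{(\mathbb E[f^\top\theta])^2}{\mathbb E|f|^2}\ge\frac{c_1\kappa^2m}{s^{16}} . \tag{11}
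$$

**Deciding the instance.** In the yes case, (11) shows that an algorithm with ratio $m^{-1+\varepsilon}$ returns a set of utility at least $c_1\kappa^2m^\varepsilon/s^{16}$. Since $m\ge s^d$ and $s\ge3$, this exceeds $68s^2$ for large $d$. By (10), the returned set contains $y_0$ and violates (9). In the no case, no feasible set has both properties.

Condition (9) is equivalent to positive semidefiniteness of the rational matrix $(1-\gamma)I-\beta^2A_S$, which can be tested in polynomial time. The algorithm would therefore decide the clique problem. ∎
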